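# Counting Voronoi Partitions on Feature Manifolds by Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Inaba and Imai that $k$ generators induce $O(n^{(d+1)k})$ Voronoi partitions of $n$ points on a $d$-dimensional feature manifold.

We show that each partition is determined by at most $(d+1)k$ linear equations from a fixed list of $nk(k-1)$. The proof consists of one rescaling and one extremal choice. It needs no hyperplane arrangement, induction or general position, and it uses nothing beyond elementary linear algebra.

## 1 Introduction

Information geometry [1] treats an exponential family of distributions as a dually flat manifold, on which a divergence takes the place of squared distance. Voronoi diagrams for this divergence were studied by Onishi and Imai [11], and later by Nielsen, Boissonnat and Nock [10].

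A clustering that minimizes the sum of divergences can be found by trying all Voronoi partitions, so one wants to know how many there are. For fixed $d$ and $k$, Inaba, Katoh and Imai [8] obtained $O(n^{dk})$ in the Euclidean space. Inaba and Imai [7, Theorem 5] obtained $O(n^{(d+1)k})$ on dually flat manifolds, which they call *feature manifolds*.

Their proof linearizes the divergence and then applies the formula for the number of cells of a hyperplane arrangement [5]. This is the simplest earlier proof that we know. Related counts use zonotopes [12], Warren's theorem on sign patterns [3], or the upper bound theorem for Minkowski sums [9].

In this paper, we keep the linearization and replace the cell count by a direct injection. The idea is to require the nearest generator to win by a margin of 1. Different partitions then correspond to *disjoint* closed polyhedra, so a single minimal face identifies a partition.

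The ingredients are classical. The unit margin is standard in multiclass linear separation [2]. The extremal choice is the linear programming argument that a minimal face of a polyhedron is an affine subspace, a fact due to Hoffman and Kruskal [6]. We prove what we need of it. The work closest in spirit is the compression scheme of Daniely and Shalev-Shwartz [4], which encodes a linear classifier by a few examples, using a nearest point of a convex hull and Carathéodory's theorem. Our contribution is only the short route to the theorem.

First, we fix the notation for the divergence and its Voronoi partitions. Then we prove the theorem in Section 3.1, and note in Section 3.2 what else the same argument gives.

## 2 Voronoi partitions by divergence

Let $\mathcal M$ be a $d$-dimensional feature manifold, with dual coordinates $\theta=[\theta^i]$, $\eta=[\eta_i]$ and potential functions $\psi,\varphi$. A repeated index $i$ is summed from $1$ to $d$.

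**Definition 1 (Divergence)** *For $r,p\in\mathcal M$,*
$$D(r\|p)=\psi(r)+\varphi(p)-\theta^i(r)\eta_i(p).$$

This formula is the only property of $\mathcal M$ that we use. Fix an arbitrary set $X$ of $n\ge1$ points of $\mathcal M$.

**Definition 2 (Voronoi partition)** *A labeling $\lambda:X\to\{1,\dots,k\}$ is a Voronoi partition if there are generators $r^{(1)},\dots,r^{(k)}\in\mathcal M$ such that*
$$D(r^{(j)}\|p)-D(r^{(\lambda(p))}\|p)>0\qquad(p\in X,\ j\ne\lambda(p)).\tag{1}$$

These are the partitions induced by the $\nabla^*$-Voronoi diagram of [7]. Clusters are labeled and may be empty, which can only increase the count. As in [7], $d$ and $k$ are constants in the $O$-notation.

## 3 Generalized primary shatter function

The generalized primary shatter function is the largest number of Voronoi partitions of an $n$-point set. We now bound it.

### 3.1 Number of Voronoi partitions

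Consider tuples $f=(f_1,\dots,f_k)$ of functions of the form
$$f_j(p)=a_j+b_j^i\,\eta_i(p),$$
with arbitrary real coefficients. We identify $f$ with its vector of $N=(d+1)k$ coefficients. For fixed $p$, the value $f_j(p)$ is linear in this vector.

**Definition 3 (Certificate)** *A tuple $f$ is a certificate of a labeling $\lambda$ if*
$$f_j(p)-f_{\lambda(p)}(p)\ge1\qquad(p\in X,\ j\ne\lambda(p)).\tag{2}$$

A certificate determines its labeling, since $\lambda(p)$ is the unique $j$ that minimizes $f_j(p)$.

**Theorem 1 (Inaba, Imai [7])** *The set $X$ has $O(n^{(d+1)k})$ Voronoi partitions.*

**Proof:** Let $\lambda$ be a Voronoi partition with generators $r^{(j)}$. Put
$$f_j(p)=c\,\bigl(\psi(r^{(j)})-\theta^i(r^{(j)})\eta_i(p)\bigr).$$
The differences in (2) are $c$ times the finitely many positive differences in (1). Taking $c$ large shows that $\lambda$ has a certificate.

Among all certificates of $\lambda$, choose $f$ so that as many inequalities of (2) as possible hold with equality. Let $E$ be the system of these equations. We claim that *every solution $g$ of $E$ is a certificate of $\lambda$.*

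Suppose not, and move along the segment from $f$ to $g$. The inequalities that $g$ satisfies hold on the whole segment, and those of $E$ remain equalities. An inequality that $g$ violates is not in $E$, so it is strict at $f$ and becomes an equality on the way. The first point where this happens is a certificate with more equalities than $f$. This contradiction proves the claim.

Since $E$ is a consistent linear system in $N$ unknowns, it has a subsystem $E_\lambda$ of at most $N$ equations with the same solutions. By the claim, any solution of $E_\lambda$ recovers $\lambda$, so the map $\lambda\mapsto E_\lambda$ is injective. Each $E_\lambda$ is a subset of the same list of $nk(k-1)$ equations,
$$f_j(p)-f_{j'}(p)=1\qquad(p\in X,\ j\ne j').\tag{3}$$
Hence the number of Voronoi partitions is at most
$$\sum_{s=0}^{N}\binom{nk(k-1)}{s}=O(n^{(d+1)k}).\qquad\Box$$

### 3.2 Further consequences of the proof

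The proof of Theorem 1 is complete, and this subsection is not needed for it.

After its first paragraph, that proof uses only that the tuples $f$ range over an affine space of dimension $N$. Therefore *the tuples in any $N$-dimensional affine space certify $O(n^N)$ labelings.* Removing redundant parameters lowers the exponent.

**Corollary 1** *For $k\ge2$, the set $X$ has $O(n^{(d+1)(k-1)-1})$ Voronoi partitions.*

**Proof:** We count all labelings that have a certificate. Fix $p_0\in X$. By symmetry of the labels, it suffices to count those with $\lambda(p_0)=1$ and multiply by $k$.

Take one certificate for each of these finitely many labelings, and subtract its first component from all its components. Now $f_1=0$ and $f_2(p_0)\ge1$. Let $M$ be the largest of the values $f_2(p_0)$, and multiply each certificate by $M/f_2(p_0)\ge1$. Both operations preserve (2). All the certificates now lie in the affine space given by $f_1=0$ and $f_2(p_0)=M$, which has dimension $(d+1)(k-1)-1$. $\Box$

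This is the exponent that the zonotope method of Onn and Schulman [12] gives for the vectors $(1,\eta(p))$.

**Weighted diagrams.** The weighted diagram of [7] compares the functions $w^{(j)}D(r^{(j)}\|p)+\tilde w^{(j)}$. These are linear combinations of $1,\eta_1(p),\dots,\eta_d(p),\varphi(p)$. Allowing a multiple of $\varphi$ in each $f_j$, we obtain Theorem 1 and Corollary 1 with $d+2$ in place of $d+1$, with all weights free to vary.

**Ties.** The regions in [7] are open, as in (1). Suppose that points on their boundaries are also admitted, and are assigned to the nearest generator of least index. Adding $j\varepsilon$ to $D(r^{(j)}\|p)$, for small $\varepsilon>0$, makes this assignment strict and changes only the coefficients $a_j$. Such labelings therefore have certificates and obey the same bounds.

**Enumeration.** For each consistent set of at most $N$ equations from (3), compute one solution and label every point by a smallest $f_j(p)$. This takes $O(n^{N+1})$ arithmetic operations in total, and produces a list that contains every Voronoi partition. For exact clustering, Gaussian elimination can thus replace the topological sweep used in [7].

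## 4 Concluding Remarks

Written out in full, the arrangement proof has three steps after the linearization. It perturbs the parameters into an open cell, identifies the cells cut by a new hyperplane with the cells of an arrangement of lower dimension, and solves the resulting recurrence. A minimal face cannot identify a cell there, because all the closed cells share the same one. With the margin, no two polyhedra share a point, and the three steps reduce to one move along a segment.

We have not optimized the dependence of the constant on $k$, for which [9, Theorem 3.6] gives more. As for the exponent, Corollary 1 gives $dk+(k-d-2)$, which is at most the Euclidean exponent $dk$ when $k\le d+2$. Our argument does not settle the remaining range.

**Problem 1 (Euclidean exponent)** *For a fixed exponential family and $k>d+2$, is the number of Voronoi partitions always $O(n^{dk})$?*

## References

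[1] S. Amari: *Differential-Geometrical Methods in Statistics.* Lecture Notes in Statistics, Vol.28, Springer-Verlag, 1985.

[2] K. P. Bennett and O. L. Mangasarian: Multicategory Discrimination via Linear Programming. *Optimization Methods and Software*, Vol.3 (1994), pp.27–39.

[3] S. Borgwardt, A. Brieden and P. Gritzmann: A Balanced $k$-Means Algorithm for Weighted Point Sets. arXiv:1308.4004, 2013.

[4] A. Daniely and S. Shalev-Shwartz: Optimal Learners for Multiclass Problems. *Proceedings of the 27th Conference on Learning Theory*, 2014. arXiv:1405.2420.

[5] H. Edelsbrunner: *Algorithms in Combinatorial Geometry.* Springer-Verlag, 1987.

[6] A. J. Hoffman and J. B. Kruskal: Integral Boundary Points of Convex Polyhedra. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956, pp.223–246.

[7] M. Inaba and H. Imai: Number of Possible of Voronoi Partitions on the Feature Manifolds. University of Tokyo.

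[8] M. Inaba, N. Katoh and H. Imai: Applications of Weighted Voronoi Diagrams and Randomization to Variance-Based $k$-Clustering. *Proceedings of the 10th ACM Symposium on Computational Geometry*, 1994, pp.332–339.

[9] G. Montúfar, Y. Ren and L. Zhang: Sharp Bounds for the Number of Regions of Maxout Networks and Vertices of Minkowski Sums. arXiv:2104.08135, 2021.

[10] F. Nielsen, J.-D. Boissonnat and R. Nock: Bregman Voronoi Diagrams: Properties, Algorithms and Applications. arXiv:0709.2196, 2007.

[11] K. Onishi and H. Imai: Voronoi Diagrams for an Exponential Family of Probability Distributions in Information Geometry. *Japan-Korea Joint Workshop on Algorithms and Computation*, Fukuoka, 1997, pp.1–8.

[12] S. Onn and L. J. Schulman: The Vector Partition Problem for Convex Objective Functions. *Mathematics of Operations Research*, Vol.26 (2001), pp.583–590.
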